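# On Minimax Identification: A Short Proof of the Dual Optimization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax affine estimation under the mean-square criterion is studied for the finite-dimensional linear uncertain-stochastic model. The mean ranges over a compact centrally symmetric set, and the covariance over a compact set of possibly singular matrices. A short self-contained proof is given of the theorem of Pankov, Platonov and Siemenikhin which, whenever the guaranteed error can be made finite, describes the minimax estimate through a solution of the dual problem. One smooth function of the estimator is minimized, and its minimum is shown to be zero. This yields the existence of the estimate and the duality relation together, without a minimax theorem, a separation argument or regularization.

## 1 Introduction

This note concerns linear estimation in a regression model whose parameters and disturbances have only partly known moments. Pankov, Platonov and Siemenikhin [1], continuing [2], solve this problem by dual optimization: one finds a least favourable moment matrix, forms its least squares operator, and corrects that operator within an explicit subspace. Their central result is Theorem 3 of [1], which rests on the existence and duality statements in Theorems 1 and 2. Related duality methods are developed in [3].

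The difficulty is to find a saddle point when the estimators form an unbounded set and the moment matrices may be singular. The following approaches are known.

- A general minimax theorem, such as Fan's [4], equates the primal and dual values. Attainment of the primal value is then proved separately.
- The minimax theorem has a short elementary proof, due to Nikaidô [5] and simplified by Calder [6]. In [6] one minimizes a double integral over pairs of strategies and concludes by the skew-symmetry of a fourfold integral. Both strategy sets must be compact, so here one would also have to truncate the set of estimators and then remove the truncation. The unbounded version [6, Theorem 5] does not apply, because its quadratic term cannot depend on the opponent's strategy.
- Under a regularity condition, the best response to a least favourable matrix is itself minimax [7]. In singular models this can fail (see Section 5). Such models are treated in [8, 9], where the dual method is supplemented by Tikhonov regularization.

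Our argument is one unconstrained minimization over the affine space of unbiased estimators. We add up the squares of the amounts by which the error exceeds the dual value, and minimize the sum. If any excess remained, the excesses would be the weights of a moment matrix less favourable than the least favourable one. This is Lemma 1, and the rest is completion of squares.

The ingredients have a history. Squared positive parts were used in game theory by Brown and von Neumann [10], and they underlie [5, 6], the closest predecessors of this proof. Reading multipliers off a quadratic penalty is also classical [11], as is the least squares algebra [12]. The simplification here is to measure the excess from the dual value. Only one player's variable then has to be optimized, and stationarity gives the contradiction at once. Since [1] prints no proofs, our comparison is with the methods listed above, and not line by line with the journal papers [2, 8, 9].

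We prove Theorems 1–5 and Corollary 1 of [1], that is, all the numbered statements of its section of main results, with their original hypotheses and numbers. Its numerical algorithm and infinite-dimensional model are not considered. Besides linear algebra, calculus and elementary probability, we use only the Weierstrass theorem and the compactness of the convex hull of a compact set in finite dimension.

## 2 Model description

The notation follows [1]. For a matrix $A$, the transpose is $A^*$, the Moore–Penrose pseudoinverse is $A^+$, and $\|A\|^2=\operatorname{tr}\{AA^*\}$. The inequality $A\le B$ refers to the positive-semidefinite order, $O$ is a zero matrix, $\operatorname{co}[\cdot]$ denotes the convex hull, and $t_+=\max\{t,0\}$.

A vector $x\in\mathbf R^m$ is to be estimated from $y\in\mathbf R^n$, where

$$x=\Phi_0\theta_0+\Phi\theta_1,\qquad y=\Psi_0\theta_0+\Psi\theta_1, \tag{1}$$

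and the four matrices are given. Nothing is known about $\theta_0\in\mathbf R^p$. The class $\mathcal P$ consists of all distributions $\mathbf P_\theta$ of $(\theta_0,\theta_1)$, degenerate ones included, such that

$$m_\theta=\mathbf E\{\theta_1\}\in\mathcal M,\qquad R_\theta=\mathbf{cov}(\theta_1,\theta_1)\in\mathcal R.$$

Here $\mathcal M\subset\mathbf R^q$ is nonempty, compact and symmetric about a point $m_0$, and $\mathcal R$ is a nonempty compact set of symmetric positive-semidefinite matrices. Neither set need be convex.

## 3 Problem statement

Except in Section 4.3, $\mathcal F$ is the class of affine estimators $\mathbf Fy=Fy+f$. The criterion is

$$\Im(\mathbf F,\mathbf P_\theta)=\mathbf E_{\mathbf P_\theta}\{\|\mathbf Fy-x\|^2\}.$$

**Definition 1** *An estimator, and the estimate it produces, are minimax if the estimator minimizes the guaranteed error $\sup_{\mathbf P_\theta\in\mathcal P}\Im(\mathbf F,\mathbf P_\theta)$ over $\mathcal F$.*

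**Definition 2** *The vector $x$ admits an affine estimate if some affine estimator has a finite guaranteed error.*

## 4 Main results

### 4.1 Common structure of minimax problem

We begin with existence.

**Theorem 1** *The condition*

$$\Phi_0=\Phi_0\Psi_0^+\Psi_0 \tag{2}$$

*holds if and only if $x$ admits an affine estimate and a minimax affine estimate exists.*

To state the duality relation, put

$$\mathcal F_0=\{F\in\mathbf R^{m\times n}:F\Psi_0=\Phi_0\},\qquad F_0=\Phi_0\Psi_0^+,\qquad Q=I-\Psi_0\Psi_0^+,$$

$$\mathcal K=\{(m_\theta-m_0)(m_\theta-m_0)^*+R_\theta:\ m_\theta\in\mathcal M,\ R_\theta\in\mathcal R\}.$$

Condition (2) says that $F_0\in\mathcal F_0$. Conversely, any $F\in\mathcal F_0$ gives $\Phi_0\Psi_0^+\Psi_0=F\Psi_0=\Phi_0$. Thus (2) is equivalent to $\mathcal F_0\ne\emptyset$, and in that case $\mathcal F_0=\{F_0+H:H=HQ\}$.

For $F\in\mathcal F_0$ and $K\in\operatorname{co}[\mathcal K]$, define

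$$J(F,K)=\operatorname{tr}\{(F\Psi-\Phi)K(F\Psi-\Phi)^*\},$$

$$\overline J(F)=\max_{K\in\mathcal K}J(F,K),\qquad \underline J(K)=\inf_{F\in\mathcal F_0}J(F,K),\qquad v=\max_{K\in\operatorname{co}[\mathcal K]}\underline J(K).$$

The last maximum is attained, because $\operatorname{co}[\mathcal K]$ is compact and $\underline J$, as an infimum of continuous functions, is upper semicontinuous. Since $J$ is linear in $K$, the number $\overline J(F)$ is also the maximum of $J(F,\cdot)$ over $\operatorname{co}[\mathcal K]$. In particular, $\overline J(F)\ge v$ for all $F\in\mathcal F_0$.

**Theorem 2** *Assume (2). Then*

*1) the minimax affine estimates are exactly those of the form $\hat x=\Phi m_0+\hat F(y-\Psi m_0)$ with*

$$\hat F\in\arg\min_{F\in\mathcal F_0}\overline J(F); \tag{3}$$

*2) the primal and dual values agree:*

$$\min_{\mathbf F\in\mathcal F}\sup_{\mathbf P_\theta\in\mathcal P}\Im(\mathbf F,\mathbf P_\theta)=\max_{K\in\operatorname{co}[\mathcal K]}\underline J(K).$$

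Both theorems follow from the next lemma.

**Lemma 1** *Under (2), there is $F^\circ\in\mathcal F_0$ with $J(F^\circ,K)\le v$ for all $K\in\mathcal K$. Hence $\min_{\mathcal F_0}\overline J=v$.*

*Proof.* Take a sequence $K_1,K_2,\dots$ dense in $\mathcal K$, with repetitions allowed, and define on $\mathcal F_0$

$$S(F)=\sum_{i\ge1}2^{-i}\bigl(J(F,K_i)-v\bigr)_+^2 .$$

The function $t_+^2$ has the continuous derivative $2t_+$, and $\mathcal K$ is bounded. So the series and its termwise derivative converge uniformly on bounded sets, and $S$ is continuously differentiable.

*The minimum of $S$ is attained.* Let $\Pi$ be the orthogonal projector onto the range of $K_0=\sum_{i\ge1}2^{-i}K_i$, and choose $\lambda>0$ with $\lambda\Pi\le K_0$. From $O\le K_i\le2^iK_0$ we get $K_i=\Pi K_i\Pi$. Thus $S$ is a continuous function of $U=(F\Psi-\Phi)\Pi$, which ranges over a finite-dimensional affine space. This function tends to infinity with $\|U\|$, since by the Cauchy–Schwarz inequality

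$$\lambda\|U\|^2\le\sum_{i\ge1}2^{-i}J(F,K_i)\le v+\sqrt{S(F)}.$$

Hence $S$ has a minimum point $F^\circ$.

*The minimum is zero.* Put $w_i=2^{-i}(J(F^\circ,K_i)-v)_+$ for $i\ge1$, and suppose that $w=\sum_iw_i>0$. The matrix $K'=w^{-1}\sum_iw_iK_i$ lies in the closed convex set $\operatorname{co}[\mathcal K]$. With gradients taken along $\mathcal F_0$,

$$0=\nabla S(F^\circ)=2\sum_iw_i\nabla J(F^\circ,K_i)=2w\,\nabla J(F^\circ,K').$$

So $F^\circ$ minimizes the convex quadratic function $J(\cdot,K')$ on $\mathcal F_0$. But $J(F^\circ,K_i)>v$ whenever $w_i>0$, and therefore

$$\underline J(K')=J(F^\circ,K')=w^{-1}\sum_iw_iJ(F^\circ,K_i)>v.$$

This contradicts the definition of $v$. Thus $J(F^\circ,K_i)\le v$ for all $i\ge1$, and the lemma follows by density. ∎

*Proof of Theorems 1 and 2.* With $b=f+(F\Psi-\Phi)m_0$, the error is

$$\mathbf Fy-x=(F\Psi_0-\Phi_0)\theta_0+(F\Psi-\Phi)(\theta_1-m_0)+b.$$

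If $F\notin\mathcal F_0$, deterministic values of $\theta_0$ make the criterion arbitrarily large. So (2) is necessary for a finite guaranteed error.

If $F\in\mathcal F_0$ and $K=\mathbf E\{(\theta_1-m_0)(\theta_1-m_0)^*\}$, then

$$\Im(\mathbf F,\mathbf P_\theta)=J(F,K)+\|b\|^2+2b^*(F\Psi-\Phi)(m_\theta-m_0).$$

As $\mathbf P_\theta$ runs over $\mathcal P$, the matrix $K$ runs over $\mathcal K$. Reflecting $\theta_1$ about $m_0$ preserves $\mathcal P$ and $K$, and reverses the sign of the last term. Hence the guaranteed error is at least $\overline J(F)+\|b\|^2$, and it equals $\overline J(F)$ when $b=0$.

By Lemma 1, the least guaranteed error is therefore $v$, and it is attained exactly when $b=0$ and $F$ solves (3). Finally, $b=0$ means that $\mathbf Fy=\Phi m_0+F(y-\Psi m_0)$. ∎

### 4.2 Method of dual optimization

We now express the minimax estimates through an arbitrary solution of the dual problem

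$$\overline K\in\arg\max_{K\in\operatorname{co}[\mathcal K]}\underline J(K). \tag{4}$$

Write $W(K)=Q\Psi K\Psi^*Q$ and $P(K)=K\Psi^*W(K)^+$, and put

$$\widetilde F=F_0+(\Phi-F_0\Psi)P(\overline K),\qquad \overline P=Q[I-\Psi P(\overline K)],\qquad \mathcal H=\{H\in\mathbf R^{m\times n}:H\overline P=H\}.$$

As in [1], $\widetilde F$ is called the least squares operator, or LSM-operator.

**Theorem 3** *Assume (2). Then for all $K\in\operatorname{co}[\mathcal K]$*

$$\underline J(K)=\operatorname{tr}\{(F_0\Psi-\Phi)[K-P(K)\Psi K](F_0\Psi-\Phi)^*\}. \tag{5}$$

*Moreover:*

*1) problem (4) has a solution;*

*2) for each solution $\overline K$, the auxiliary problem*

$$\hat H\in\arg\min_{H\in\mathcal H}\max_{K\in\mathcal K}J(\widetilde F+H,K) \tag{6}$$

*is solvable, and $\widehat{\mathbf F}y=\Phi m_0+\hat F(y-\Psi m_0)$ is minimax if and only if $\hat F=\widetilde F+\hat H$ for a solution $\hat H$ of (6);*

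*3) for every such $\hat F$,*

$$\sup_{\mathbf P_\theta\in\mathcal P}\Im(\widehat{\mathbf F},\mathbf P_\theta)=J(\hat F,\overline K)=J(\widetilde F,\overline K)=\underline J(\overline K);$$

*4) for every such $\hat F$, all $F\in\mathcal F_0$ and all $K\in\operatorname{co}[\mathcal K]$,*

$$J(\hat F,K)\le J(\hat F,\overline K)\le J(F,\overline K).$$

*In particular, $(\hat F,\overline K)$ is a saddle point of $J$ on $\mathcal F_0\times\mathcal K$ when $\overline K\in\mathcal K$.*

*Proof.* For $F\in\mathcal F_0$ and $H=HQ$, expanding the square gives

$$J(F+H,K)=J(F,K)+2\operatorname{tr}\{(F\Psi-\Phi)K\Psi^*QH^*\}+\operatorname{tr}\{HW(K)H^*\}. \tag{7}$$

Fix $K$ and write $W=W(K)$, $P=P(K)$, $D=F_0\Psi-\Phi$. Since $Q$ is an orthogonal projector and $W=QWQ$, we have $W^+=QW^+=W^+Q$. Since $K\ge O$, the matrix $K\Psi^*Q$ vanishes on the kernel of $W$. Consequently,

$$P=PQ,\qquad P\Psi K\Psi^*Q=K\Psi^*QW^+W=K\Psi^*Q.$$

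Thus $F_K=F_0-DP$ lies in $\mathcal F_0$ and satisfies the normal equation

$$(F_K\Psi-\Phi)K\Psi^*Q=D(I-P\Psi)K\Psi^*Q=O. \tag{8}$$

By (7), the minimum points of $J(\cdot,K)$ on $\mathcal F_0$ are exactly the matrices $F_K+H$ with $H=HQ$ and $HW=O$. The minimum value is

$$\operatorname{tr}\{D(I-P\Psi)K(I-\Psi^*QP^*)D^*\},$$

which reduces to (5) by (8).

Assertion 1 was proved when $v$ was defined. Now take $K=\overline K$, so that $F_K=\widetilde F$ and $\overline P=Q-WW^+$. Then

$$\overline P=\overline P^{\,*}=Q\overline P=\overline PQ,\qquad \overline P\,W(\overline K)=O, \tag{9}$$

and $H\overline P=H$ is equivalent to the pair of conditions $H=HQ$, $HW=O$. Hence

$$\widetilde F+\mathcal H=\arg\min_{F\in\mathcal F_0}J(F,\overline K).$$

By Lemma 1, problem (3) has solutions, and each solution $\hat F$ satisfies

$$v=\underline J(\overline K)=J(\widetilde F,\overline K)\le J(\hat F,\overline K)\le\overline J(\hat F)=v.$$

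Equality holds throughout, so $\hat F\in\widetilde F+\mathcal H$. Restricting (3) to $\widetilde F+\mathcal H$ therefore leaves its set of solutions unchanged. Together with Theorem 2, this proves assertion 2. The same chain of equalities gives assertions 3 and 4. ∎

Identity (7) also shows when the correction $\hat H$ can be dropped.

**Theorem 4** *Assume (2). The estimate $\Phi m_0+\widetilde F(y-\Psi m_0)$ is minimax if and only if some $\widetilde K\in\arg\max_{K\in\operatorname{co}[\mathcal K]}J(\widetilde F,K)$ satisfies*

$$(\widetilde F\Psi-\Phi)\widetilde K\Psi^*\overline P=O. \tag{10}$$

*Proof.* If the estimate is minimax, take $\widetilde K=\overline K$. It is a maximum point by assertion 4 of Theorem 3, and it satisfies (10) by (8) and (9).

Conversely, let $\widetilde K$ be as stated and let $\hat H$ solve (6). Since $Q\hat H^*=\overline P\hat H^*$, condition (10) removes the middle term of (7). Hence

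$$\overline J(\widetilde F)=J(\widetilde F,\widetilde K)\le J(\widetilde F+\hat H,\widetilde K)\le v,$$

and $\widetilde F$ solves (3). ∎

**Corollary 1** *Under (2), each of the following conditions makes the estimate of Theorem 4 minimax:*

*1) $(\widetilde F\Psi-\Phi)K\Psi^*\overline P=O$ for every $K\in\mathcal K$;*

*2) $\Psi K\Psi^*\le\Psi\overline K\Psi^*$ for every $K\in\mathcal K$;*

*3) $\Psi\overline K\Psi^*$ is positive definite.*

*Proof.* Condition 1 extends to $\operatorname{co}[\mathcal K]$ by linearity and gives (10). By (9), $\overline P\Psi\overline K\Psi^*\overline P=O$. Under condition 2 this forces $\overline P\Psi K\Psi^*\overline P=O$, and hence $K\Psi^*\overline P=O$, for every $K\in\mathcal K$. Under condition 3 it forces $\overline P=O$. In both cases condition 1 holds. ∎

### 4.3 Minimax estimation for purely stochastic models

Let $\mathcal P$ now consist of all distributions $\mathbf P_z$ of $z=(x^*,y^*)^*$ that have given means $m_x$, $m_y$ and a covariance

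$$R=\begin{pmatrix}R_x&R_{xy}\\R_{yx}&R_y\end{pmatrix}$$

in a nonempty convex compact set $\mathcal R$. This is model (1) with $\theta_1=z$, $\Phi_0=O$, $\Psi_0=O$, $\Phi=(I\ \ O)$, $\Psi=(O\ \ I)$ and $\mathcal K=\mathcal R$. Here

$$J(F,R)=\operatorname{tr}\{R_x-2R_{xy}F^*+FR_yF^*\}.$$

**Theorem 5** *In this setting, let $\mathcal F$ be the class of all Borel maps $\mathbf R^n\to\mathbf R^m$. Then*

*1) $\underline J(R)=\operatorname{tr}\{R_x-R_{xy}R_y^+R_{yx}\}$ attains its maximum at some $\overline R\in\mathcal R$;*

*2) the estimate $\hat x=\widehat{\mathbf F}y=m_x+(\widetilde F+\hat H)(y-m_y)$ is minimax, where $\widetilde F=\overline R_{xy}\overline R_y^+$ and $\hat H$ solves (6) with $\mathcal H=\{H:H\overline R_y=O\}$;*

*3) the normal distribution $\overline{\mathbf P}_z\in\mathcal P$ with covariance $\overline R$ satisfies*

$$\Im(\widehat{\mathbf F},\mathbf P_z)\le\Im(\widehat{\mathbf F},\overline{\mathbf P}_z)\le\Im(\mathbf F,\overline{\mathbf P}_z)\qquad\text{for all }\mathbf F\in\mathcal F,\ \mathbf P_z\in\mathcal P.$$

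*Proof.* Theorem 3 with $Q=I$ and $F_0=O$ gives assertion 1, the formulas for $\widetilde F$ and $\mathcal H$, and the left inequality in assertion 3.

Under $\overline{\mathbf P}_z$ the error $\hat x-x$ is centered. It is uncorrelated with $y$, by (8) and $\hat H\overline R_y=O$, and so by normality it is independent of $y$. Conditioning on $y$ gives

$$\mathbf E\{\|\mathbf Fy-x\|^2\}=\mathbf E\{\|\mathbf Fy-\hat x\|^2\}+\mathbf E\{\|\hat x-x\|^2\},$$

which proves the right inequality. The two inequalities together imply that $\widehat{\mathbf F}$ is minimax. ∎

## 5 Example

The following singular model shows how Lemma 1 works when the LSM-operator is not minimax. In Section 4.3, let $x$ and $y$ be centered scalars with covariance

$$R_t=(1-t)\begin{pmatrix}1&0\\0&0\end{pmatrix}+t\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad 0\le t\le1.$$

Then $J(F,R_t)=1-t+t(F-2)^2$ and $\underline J(R_t)=1-t$. The only dual solution is $R_0$, with $v=1$, $\widetilde F=0$ and $\overline P=1$. The guaranteed error of $\widetilde F$ is $4$. It is reached only at $R_1$, where the left side of (10) equals $-2$, in agreement with Theorem 4.

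For any sequence $(t_i)$ dense in $[0,1]$, the function of Lemma 1 is

$$S(F)=\Bigl(\sum_{i\ge1}2^{-i}t_i^2\Bigr)\bigl((F-2)^2-1\bigr)_+^2 .$$

It vanishes exactly for $1\le F\le3$. These values give all the minimax affine estimates $\hat x=Fy$, each with guaranteed error $1$.
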